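# The Transient Distribution of a Gaussian Fluid Queue without the Markov Property

Claude

*Autonomous unpublished manuscript*

## *Abstract*

We study an initially empty fluid queue whose net input is a continuous Gaussian process with stationary increments and constant drift. Assume that the variance function $v$ is positive and continuously differentiable away from the origin, and that it satisfies a mild further condition, met by every fractional Brownian motion. We prove an exact formula for the distribution of the queue length at every time. Besides one-dimensional normal distributions, the formula involves only the mean of $v'(\tau)+v'(t-\tau)$, where $\tau$ is the time at which a bridge of the input of length $t$ is largest. The formula is not a closed form in general, but it gives explicit bounds at every level. It reduces to the classical ballot formula, for all drifts, exactly when $v$ is quadratic.

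With no differentiability assumption, we also bound the mean queue length on both sides. The lower bound is the Kac–Spitzer formula evaluated at the variance of the best linear estimator of the drift. The upper bound adds an entropy term, which vanishes when that estimator is the sample mean.

# 1 Introduction

A Gaussian input with stationary increments is specified by its drift and its variance-time curve. Both can be measured, and both add under superposition of independent sources. This makes such inputs attractive as models of traffic and demand. The difficulty is to pass from the variance-time curve to the behavior of the queue.

Fendick [1] made that passage for inputs that are also Markov and have a smooth covariance function. He called them Gaussian Markov Stationary Increment (GMSI) processes, showed that their variance functions are quadratic, and computed the transient queue-length distribution. He presented this as a special case of a problem raised by Dębicki and Mandjes [2], who point out the lack of explicit expressions for the stationary or transient distribution under general Gaussian input. His proof transforms the input into a Brownian motion. It therefore does not reach fractional Brownian motion, integrated Ornstein–Uhlenbeck processes, or superpositions that contain them.

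In this paper, we obtain a formula for the transient distribution that covers all of these inputs. The formula also shows why the quadratic case can be solved in closed form.

## 1.1 Discussion of Results

Let $Z(t)$ be the net input, with mean $\rho t$, variance $v(t)$, and density $p_t$. Let $Q$ be the queue length, with $Q(0)=0$. Under the regularity condition (A) of Section 2, Theorem 1 states that for all $x\ge0$,

$$E(Q(T)-x)^+=\int_0^T\left\{\rho P(Z(t)>x)+p_t(x)\,E\left[\frac{v'(\tau_t)+v'(t-\tau_t)}{2}\,\Big|\,Z(t)=x\right]\right\}dt, \tag{1.1}$$

where $\tau_t$ is the time at which $Z$ is largest on $[0,t]$. The left side, as a function of $x$, determines the distribution of $Q(T)$.

The law of $\tau_t$ is generally unknown. However, it enters only through the average of an explicit function over $[0,t]$. For a GMSI input that function is constant, so (1.1) becomes Fendick's formula for an empty start. For other inputs, the extreme values of the function give explicit bounds at every time and level. The upper bound is informative when $v'(0)$ is finite.

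Two consequences for driftless fractional Brownian motion with Hurst index $H$ illustrate the formula. Let $M$ be its maximum on $[0,1]$, attained at time $\tau$. Then

$$EM^2=E\tau^{2H-1}.$$

Also, for $H\ge1/2$ and all $x\ge0$,

$$E(M-x)^+\le4^{1-H}E(Z(1)-x)^+,$$

and the inequality is reversed for $H\le1/2$. At $H=1/2$ this is the reflection principle.

Theorem 2 concerns the mean and holds for every continuous Gaussian input with stationary increments. For Brownian input, the Kac–Spitzer formula gives $EQ(T)=\int_0^TE(Z(t)/t)^+dt$. We show that replacing the sample mean $Z(t)/t$ by the best linear unbiased estimator of $\rho$ always gives a lower bound. We also give an upper bound of the same form. Under a power-type condition on $v$, the error of the Kac–Spitzer formula is then controlled, up to a logarithm, by the statistical inefficiency of the sample mean.

## 1.2 Related Work

The classical identities extended here are those of Kac [3] and Spitzer [4] for the mean, and the ballot formulas of Kendall [5] and Takács [6] for the distribution. They rest on independent or exchangeable increments. Our results treat only an empty start, whereas [1] also treats initial content and conditioning on a history.

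Other exact but implicit formulas exist for Gaussian maxima. Durbin [7] expresses first-passage densities of locally Brownian processes through a limit of conditional expectations. Azaïs and Wschebor [8] give Rice-type formulas for processes with smooth paths. Formula (1.1) applies to smooth, locally Brownian, and rougher paths alike.

For non-Markov Gaussian queues, most results are asymptotic. See Hüsler and Piterbarg [9] and Dieker [10] for high levels. See Delorme and Wiese [11] and Bisewski, Dębicki, and Rolski [12] for expansions at $H=1/2$. Non-asymptotic bounds for fractional Brownian input appear in Dębicki and Tomanek [13], Bisewski, Dębicki, and Mandjes [14], and Bisewski [15]. Mukeru and Mulaudzi [16] propose an approximation for $EM^2$. The program of predicting mean workload from the variance-time curve goes back to Fendick and Whitt [17].

Our proofs slide a window along the input. Shift arguments of this kind were used by Molchan [18] for persistence probabilities and by Samorodnitsky and Shen [19] for the location of the maximum. Gaussian integration by parts for a maximum is standard, and the uniqueness of Gaussian maximizers is found in Kim and Pollard [20]. The step that produces (1.1) is to integrate the sliding maximum against a function of the increment across the window. The sign of that increment separates the rises of the sliding maximum from its falls.

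# 2 Gaussian Processes with Stationary Increments

Throughout, $X$ is a real, zero-mean Gaussian process on $[0,\Delta)$, $\Delta\le\infty$, with continuous paths, stationary increments, and $X(0)=0$. Let $v(t)\equiv\operatorname{Var}X(t)$, extended as an even function. For a real constant $\rho$, let

$$Z(t)\equiv\rho t+X(t),\qquad Q(t)\equiv Z(t)-\min_{0\le s\le t}Z(s),\qquad M(t)\equiv\max_{0\le s\le t}Z(s). \tag{2.1}$$

The processes $Z(t)-Z(t-\cdot)$ and $Z$ have the same law on $[0,t]$, so $Q(t)$ has the law of $M(t)$. The supremum of $|Z|$ over a compact interval has moments of all orders. We write $\mathcal N$ for a standard normal variable and $\varphi$ for its density.

The regularity condition for Theorem 1 is the following.

**(A)** The function $v$ is positive and continuously differentiable on $(0,\Delta)$, and either

- **(A1)** $v'$ has a finite limit at $0$, or
- **(A2)** $v'\ge0$ on $(0,\Delta)$, and $v'$ is nonincreasing near $0$.

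Under (A), put $v'(0)\equiv v'(0+)\in[0,\infty]$ and

$$\kappa_t(r)\equiv\tfrac12\big(v'(r)+v'(t-r)\big),\qquad0\le r\le t. \tag{2.2}$$

This is the derivative in $r$ of $\operatorname{Cov}(X(r),X(t))$, so its average over $[0,t]$ is $v(t)/t$. Under (A2), each $b<\Delta$ has a constant $C_b$ such that

$$v'(r')\le v'(r)+C_b\qquad\text{for }0\le r\le r'\le b. \tag{2.3}$$

Let $\beta_t(r)\equiv\operatorname{Cov}(X(r),X(t))/v(t)$. The bridge of $Z$ ending at $x$ is

$$Z^{t,x}(r)\equiv Z(r)+(x-Z(t))\beta_t(r),\qquad0\le r\le t. \tag{2.4}$$

It is independent of $Z(t)$ and has the law of $Z$ given $Z(t)=x$. Let $\tau_t$ and $\tau_{t,x}$ be the leftmost maximizers of $Z$ and $Z^{t,x}$ on $[0,t]$, and let

$$k_t(x)\equiv E\kappa_t(\tau_{t,x}). \tag{2.5}$$

This is the conditional expectation in (1.1).

We will use Gaussian integration by parts in a form that does not require a unique maximizer.

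*Lemma 1: Let $Y$ be a continuous Gaussian process on a compact interval. Let $G$ and $V$ be jointly Gaussian with $Y$, with $EG=0$ and $\operatorname{Cov}(G,V)=0$. Put $c(r)\equiv\operatorname{Cov}(Y(r),G)$. Then $c$ is almost surely constant on the set of maximizers of $Y$. If $\tau$ is the leftmost maximizer and $h$ is bounded and measurable, then*

$$E[G\,h(V)\max Y]=E[h(V)c(\tau)]. \tag{2.6}$$

Proof of Lemma 1: The case $G=0$ is trivial, so assume $\operatorname{Var}G=1$. Write $Y=Y^\perp+Gc$, where $(Y^\perp,V)$ is independent of $G$. The function $g\mapsto\max(Y^\perp+gc)$ is convex and Lipschitz. Its one-sided derivatives are the smallest and largest values of $c$ on the set of maximizers. They agree for all but countably many $g$, which proves the first claim. Integration by parts against $\varphi(g)$, conditionally on $(Y^\perp,V)$, gives (2.6). ■

# 3 Properties of the Sliding Maximum

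Fix $0<t<\Delta$, and choose $0<\delta\le t$ with $t+3\delta<\Delta$. Replacing $Z$ by $Z(\cdot+\delta)-Z(\delta)$, we may regard $Z$ as defined on $[-\delta,t+2\delta]$, with $Z(0)=0$. For $0\le s\le\delta$, let

$$m_t(s)\equiv\max_{s\le r\le s+t}Z(r),\qquad R_t(s)\equiv Z(s+t)-Z(s). \tag{3.1}$$

The continuous function $m_t$ is the larger of $\max_{[s,t]}Z$, which is nonincreasing in $s$, and $\max_{[t,t+s]}Z$, which is nondecreasing. It therefore first falls and then rises, and its total variation is at most $4\sup|Z|$. Hence

$$\nu_t(B)\equiv\frac1\delta E\int_0^\delta1_B(R_t(s))\,dm_t(s) \tag{3.2}$$

defines a finite signed measure on the real line. By stationarity of increments, the expectation in (3.2) is additive in $\delta$. It is also continuous in $\delta$, so $\nu_t$ does not depend on $\delta$.

Our first proposition relates $\nu_t$ to the queue. It does not need (A).

*Proposition 1: For $0<T<\Delta$ and $x\ge0$,*

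$$E(M(T)-x)^+=\int_0^T\nu_t((x,\infty))\,dt, \tag{3.3}$$

*and the integrand is nonnegative.*

Proof of Proposition 1: For $a<b$, let $M(a,b)\equiv\max_{[a,b]}Z$. Consider the random open set

$$O\equiv\{(a,b):a<b,\ Z(b)-Z(a)>x\}.$$

On $O$ the left endpoint is not a maximizer, so $M(a,b)$ is locally independent of $a$. In particular, $m_t$ is locally nondecreasing wherever $R_t>x$. This proves nonnegativity.

Fix $0<t_0<T$ and $0<\delta\le t_0$ with $T+3\delta<\Delta$. We work path by path in the region $0<a<\delta$, $t_0<b-a<T$.

The distributional derivative $\partial_bM$ is the measure $da\,d_bM(a,b)$. In the coordinates $s=a$, $t=b-a$, the derivative $(\partial_a+\partial_b)M$ is the measure $dt\,dm_t(s)$. Since $\partial_aM=0$ on $O$, these two measures agree on $O$. Thus

$$\int_0^\delta da\int_{a+t_0}^{a+T}1\{Z(b)-Z(a)>x\}\,d_bM(a,b)=\int_{t_0}^Tdt\int_0^\delta1\{R_t(s)>x\}\,dm_t(s).$$

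The measure $d_bM(a,b)$ is carried by the times $b$ at which $Z(b)=M(a,b)$. The inner integral on the left therefore equals

$$(M(a,a+T)-Z(a)-x)^+-(M(a,a+t_0)-Z(a)-x)^+.$$

Take expectations, divide by $\delta$, and let $t_0\downarrow0$. ■

The next proposition evaluates $\nu_t$.

*Proposition 2: Under (A), $E|\kappa_t(\tau_t)|<\infty$. Moreover, for every continuously differentiable $F$ with bounded derivative,*

$$\int F\,d\nu_t=\rho EF(Z(t))+E[F'(Z(t))\kappa_t(\tau_t)]. \tag{3.4}$$

Proof of Proposition 2: Write $m=m_t$. For $0<\varepsilon<\delta$, we smooth $R_t$ by setting

$$W(s)\equiv\frac1\varepsilon\int_0^\varepsilon\big(Z(s+t+u)-Z(s-u)\big)\,du,\qquad0\le s\le\delta.$$

This stationary Gaussian process is continuously differentiable, both pathwise and in mean square. Its mean and variance are constant, so

$$EW'(s)=0,\qquad\operatorname{Cov}(W(s),W'(s))=0. \tag{3.5}$$

Define

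$$\chi(r)\equiv\frac1{2\varepsilon}\int_0^\varepsilon\big(v(r+u)-v(t-r+u)\big)\,du.$$

Then

$$\chi'(r)=\frac{v(r+\varepsilon)-v(r)+v(t-r+\varepsilon)-v(t-r)}{2\varepsilon}. \tag{3.6}$$

From $\operatorname{Cov}(Z(a),Z(b))=\frac12(v(a)+v(b)-v(a-b))$, we obtain

$$\operatorname{Cov}(Z(a),W(s))=\chi(a-s)-\chi(-s),\qquad\operatorname{Cov}(Z(a),W'(s))=\chi'(-s)-\chi'(a-s). \tag{3.7}$$

Stieltjes integration by parts gives

$$\int_0^\delta F(W)\,dm=F(W(\delta))m(\delta)-F(W(0))m(0)-\int_0^\delta m(s)F'(W(s))W'(s)\,ds. \tag{3.8}$$

The pair $(W(\delta),m(\delta)-Z(\delta))$ has the law of $(W(0),m(0))$. The two boundary terms in (3.8) therefore have combined expectation

$$E[F(W(\delta))Z(\delta)]=\rho\delta\,EF(W(0))+\big(\chi(0)-\chi(-\delta)\big)EF'(W(0)), \tag{3.9}$$

by ordinary Gaussian integration by parts and (3.7).

For the last term of (3.8), apply Lemma 1 to $Z$ on $[s,s+t]$, with $G=W'(s)$ and $V=W(s)$. This is permitted by (3.5). Using (3.7) and stationarity,

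$$E[m(s)F'(W(s))W'(s)]=\chi'(-s)EF'(W(0))-E[F'(W(0))\chi'(\tau_t)]. \tag{3.10}$$

After integration over $s$, the first term on the right of (3.10) cancels the last term of (3.9). We are left with

$$\frac1\delta E\int_0^\delta F(W)\,dm=\rho EF(W(0))+E[F'(W(0))\chi'(\tau_t)]. \tag{3.11}$$

Condition (A) has not been used so far.

Now let $\varepsilon\downarrow0$. Then $W\to R_t$ uniformly, with $|W|\le2\sup|Z|$. By dominated convergence, the left side of (3.11) tends to $\int F\,d\nu_t$, and $EF(W(0))\to EF(Z(t))$. By (3.6), $\chi'\to\kappa_t$ at every point of $[0,t]$, endpoints included.

Under (A1) this last convergence is bounded, and (3.4) follows. Under (A2), (2.3) gives $0\le\chi'\le\kappa_t+C_{t+\delta}$ on $[0,t]$. Taking $F(x)=x$ in (3.11), Fatou's lemma shows that $E\kappa_t(\tau_t)<\infty$. Dominated convergence then gives (3.4) for general $F$. ■

To obtain a formula at every level, including $x=0$, we need continuity in $x$.

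*Proposition 3: Under (A), $k_t$ is finite and continuous on the real line.*

Proof of Proposition 3: By (3.6), $\chi'(0)=\chi'(t)$. By (3.7), $W'(0)$ is therefore uncorrelated with $Z(t)$, and

$$\operatorname{Cov}(Z^{t,x}(r),W'(0))=\chi'(0)-\chi'(r).$$

Fix $x$. Lemma 1 shows that $\chi'$ is almost surely constant on the set of maximizers of $Z^{t,x}$. Letting $\varepsilon\downarrow0$ along a sequence shows the same for $\kappa_t$.

If $x_n\to x$, every limit point of $\tau_{t,x_n}$ maximizes $Z^{t,x}$. Since $\kappa_t$ is continuous from $[0,t]$ to $(-\infty,\infty]$, it follows that $\kappa_t(\tau_{t,x_n})\to\kappa_t(\tau_{t,x})$ almost surely. Under (A1), bounded convergence completes the proof.

Under (A2), $\beta_t$ is nondecreasing, so $\tau_{t,y}$ is nondecreasing in $y$. By (2.3), for $x_-\le y\le x_+$,

$$0\le\kappa_t(\tau_{t,y})\le\kappa_t(\tau_{t,x_-})+\kappa_t(\tau_{t,x_+})+C_t.$$

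Since $\int p_tk_t=E\kappa_t(\tau_t)<\infty$, we can choose $x_-<x<x_+$ at which $k_t$ is finite. Dominated convergence applies. ■

# 4 Queues Driven by General Gaussian Inputs

*Theorem 1: Let $Q$ be defined by (2.1), and assume (A). For every real $\rho$, every $0<T<\Delta$, and every $x\ge0$,*

$$E(Q(T)-x)^+=\int_0^T\big\{\rho P(Z(t)>x)+p_t(x)k_t(x)\big\}\,dt, \tag{4.1}$$

*where $p_t$ is the density of $Z(t)$ and $k_t$ is defined in (2.5). The integrand is nonnegative.*

Proof of Theorem 1: Let $f$ be continuous with compact support, and take $F(y)=\int_{-\infty}^yf$ in Proposition 2. Conditioning on $Z(t)$ and using Fubini's theorem,

$$\int f(x)\,\nu_t((x,\infty))\,dx=\int f(x)\big\{\rho P(Z(t)>x)+p_t(x)k_t(x)\big\}\,dx.$$

The two functions multiplying $f$ thus agree almost everywhere. The first is right-continuous, and the second is continuous by Proposition 3. They therefore agree everywhere. Proposition 1 now gives (4.1), since $Q(T)$ has the law of $M(T)$. ■

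When $\Delta=\infty$, monotone convergence extends (4.1) to $T=\infty$, with $M(\infty)$ in place of $Q(T)$. Both sides may then be infinite. If $EM(\infty)<\infty$, this gives the stationary queue-length distribution. Since $M(T)$ increases with $T$, the Wasserstein distance from $Q(T)$ to stationarity is then the integral over $(T,\infty)$ of the integrand at $x=0$.

*Corollary 1 (explicit bounds): Under (A), replacing $k_t(x)$ in (4.1) by $\max\kappa_t$ gives an upper bound, possibly infinite. Replacing it by $\min\kappa_t$ and taking the positive part of the integrand gives a lower bound. If $v'$ is concave, then*

$$\min\kappa_t=\tfrac12\big(v'(0)+v'(t)\big),\qquad\max\kappa_t=v'(t/2). \tag{4.2}$$

*If $v'$ is convex, the two values are interchanged.*

Proof of Corollary 1: The number $k_t(x)$ is an average of values of $\kappa_t$, and $\kappa_t$ is symmetric about $t/2$. ■

The next corollary identifies the inputs for which the classical formula holds.

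*Corollary 2 (characterization of the ballot formula): Under (A), the identity*

$$E(Q(T)-x)^+=\int_0^T\frac1tE[Z(t);Z(t)>x]\,dt \tag{4.3}$$

*holds for all $\rho$, $T$, and $x\ge0$ if and only if $v(t)=\theta t-\gamma t^2$ for constants $\theta\ge0$ and $\gamma$.*

Proof of Corollary 2: The integrand in (4.3) equals $\rho P(Z(t)>x)+p_t(x)v(t)/t$. If $v$ is quadratic, then $\kappa_t$ is identically $v(t)/t$, and (4.1) gives (4.3).

Conversely, suppose that (4.3) holds. For almost every $t$, we then have $k_t(x)=v(t)/t$ for all rational $\rho$ and rational $x\ge0$. Fix such a $t$. By (2.4),

$$Z^{t,x}(r)=X(r)-X(t)\beta_t(r)+\rho r+(x-\rho t)\beta_t(r).$$

Let $\rho$ and $x$ tend to infinity through rationals, with $x-\rho t$ bounded. Then $\tau_{t,x}\to t$ on every path. Hence $k_t(x)\to\kappa_t(t)$, by bounded convergence if $v'(0)<\infty$ and by Fatou's lemma otherwise.

Thus $\theta\equiv v'(0)$ is finite and $\theta+v'(t)=2v(t)/t$. By continuity, this holds for all $t$. It says that $(v(t)/t^2)'=-\theta/t^2$, so $v$ is quadratic. ■

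The case $\theta>0$ is the GMSI class of [1], and $\theta=0$ gives a line with random slope. Differentiating (4.3) in $x$ gives

$$P(Q(T)>x)=\int_0^T\frac xt\,p_t(x)\,dt,\qquad x>0.$$

This is the integral form of (5.3) of [1] for a queue that is empty at time zero.

*Corollary 3 (second moment at zero drift): Under (A) with $\rho=0$,*

$$EQ(T)^2=\int_0^TEv'(\tau_t)\,dt. \tag{4.4}$$

Proof of Corollary 3: Integrating (4.1) over $x>0$ gives

$$EQ(T)^2=2\int_0^TE[\kappa_t(\tau_t);Z(t)>0]\,dt.$$

The maximizer of $Z$ on $[0,t]$ is almost surely unique. Indeed, by Lemma 1, the function $\operatorname{Cov}(X(\cdot),X(q))$ takes the same value at any two maximizers $r$ and $r'$, for every rational $q\in[0,t]$. This forces $v(r-r')=0$, so $r=r'$.

The map $Z\mapsto Z(t-\cdot)-Z(t)$ preserves the law of $Z$, changes the sign of $Z(t)$, and sends $\tau_t$ to $t-\tau_t$. Hence

$$2E[\kappa_t(\tau_t);Z(t)>0]=E\kappa_t(\tau_t)=Ev'(\tau_t).\qquad■$$

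# 5 The Mean Queue Length

The gap between the bounds of Corollary 1 is governed by the oscillation of $\kappa_t$. For the mean, a different use of the sliding maximum gives bounds of another kind. In this section we do not assume (A).

Let $\mathcal U_t$ be the closure in $L^2$ of the affine set of finite sums $\sum c_iX(s_i)$ with $0<s_i\le t$ and $\sum c_is_i=1$. These are the errors of the linear unbiased estimators of $\rho$. Let $D_t$ be the element of $\mathcal U_t$ of least norm, and put

$$\sigma^2(t)\equiv v(t)/t^2,\qquad\sigma_*^2(t)\equiv ED_t^2,\qquad\sigma_0^2(t)\equiv\sigma^2(t)-\sigma_*^2(t)\ge0. \tag{5.1}$$

Let $\mathcal C_t(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $[0,t]$ in the pseudometric $\sqrt{v(r-s)}$. Finally, let $\psi(u,s)\equiv E(u+s\mathcal N)^+$. In this notation, the Kac–Spitzer expression is $\int_0^T\psi(\rho,\sigma(t))\,dt$.

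*Theorem 2: There is an absolute constant $C$ such that, for every input $Z$ as in (2.1) and every $0<T<\Delta$,*

$$\int_0^T\psi(\rho,\sigma_*(t))\,dt\le EQ(T)\le\int_0^T\psi\Big(\rho,\sqrt{\sigma_*^2(t)+\eta^2(t)}\Big)\,dt, \tag{5.2}$$

*where*

$$\eta(t)\equiv\frac Ct\int_0^{t\sigma_0(t)}\sqrt{\log(1+\mathcal C_t(\varepsilon))}\,d\varepsilon. \tag{5.3}$$

We use three standard facts.

1. A finite stationary Gaussian sequence extends to an infinite one. This is the solvability of the trigonometric moment problem for nonnegative definite Toeplitz matrices [21].
2. The expected maximum of a finite zero-mean Gaussian family is at most an absolute constant times $\int_0^d\sqrt{\log\mathcal C(\varepsilon)}\,d\varepsilon$. Here $d$ and $\mathcal C$ are its diameter and covering number in $L^2$ (Dudley [22]).
3. If $\zeta$ is an $L$-Lipschitz function of a standard Gaussian vector and $\phi$ is convex, then $E\phi(\zeta-E\zeta)\le E\phi(\pi L\mathcal N/2)$ (Pisier [23]).

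Proof of Theorem 2: We first pass to a grid. Fix $t$, and let $h=t/n$ and $M_k\equiv\max_{0\le i\le k}Z(ih)$. By time reversal,

$$d_k\equiv E(M_k-M_{k-1})=E\Big(\min_{1\le i\le k}Z(ih)\Big)^+,$$

which is nonincreasing in $k$. The linear interpolation of $kh\mapsto EM_k$ is thus concave, and it converges pointwise to $EM(\cdot)$ as $n\to\infty$.

Hence $EM(\cdot)$ is concave, and $d_n/h$ converges to its derivative at $t$ whenever that derivative exists. Being also continuous, $EM(\cdot)$ is the integral of its derivative. It therefore suffices to place $d_n/h$ between the two integrands in (5.2).

For $0<s\le t$, the variable $X(s)/s$ belongs to $\mathcal U_t$, so $X(s)/s-D_t$ is orthogonal to $D_t$. The process

$$X^0(s)\equiv X(s)-sD_t,\qquad0\le s\le t,$$

is therefore independent of $D_t$. It has stationary increments, with variance function $v(s)-\sigma_*^2(t)s^2$. Conditioning on $D_t$ gives

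$$\frac{d_n}h=Eg(\rho+D_t),\qquad g(u)\equiv\frac1hE\Big(\min_{1\le i\le n}\big(X^0(ih)+uih\big)\Big)^+.$$

The theorem will follow from

$$u^+\le g(u)\le\psi(u,\eta(t))\qquad\text{for all real }u. \tag{5.4}$$

Extend the $n$ grid increments of $X^0(s)+us$ to an infinite stationary Gaussian sequence. Let $S_k$ be its partial sums, and let $m_j\equiv\max(S_j,\dots,S_{j+n-1})$. Then

$$(m_{j+1}-m_j)^+=\Big(S_{j+n}-\max_{j\le k<j+n}S_k\Big)^+,\qquad(m_{j+1}-m_j)^-=\Big(S_j-\max_{j<k\le j+n}S_k\Big)^+.$$

These have means $hg(u)$ and $hg(-u)$. By stationarity, $E(m_{j+1}-m_j)=uh$. Therefore

$$g(u)-g(-u)=u. \tag{5.5}$$

Since $g\ge0$, the lower bound in (5.4) follows. The function $\psi(\cdot,\eta)$ also satisfies (5.5), so we need the upper bound only for $u\le0$.

As in Section 3, the sequence $m_0,\dots,m_n$ first falls and then rises. Choose $0\le i<n$ with $m_n=S_{n+i}$. Each of the windows defining $m_0,\dots,m_n$ contains $i$ or $n+i$. Hence

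$$\sum_{j=0}^{n-1}(m_{j+1}-m_j)^+=m_n-\min_{0\le j\le n}m_j\le(S_{n+i}-S_i)^+.$$

Taking expectations,

$$g(u)\le E(u+\zeta)^+,\qquad\zeta\equiv\frac1t\max_{0\le i<n}(S_{n+i}-S_i-ut).$$

Each variable in this maximum has mean zero and variance $t^2\sigma_0^2(t)$. The $L^2$ distance between those indexed by $i$ and $i'$ is at most $2\sqrt{v((i-i')h)}$. Facts 2 and 3 give, for an absolute constant $C_1$,

$$0\le E\zeta\le\frac{C_1}t\int_0^{t\sigma_0(t)}\sqrt{\log\mathcal C_t(\varepsilon)}\,d\varepsilon,\qquad g(u)\le\psi\big(u+E\zeta,\pi\sigma_0(t)/2\big). \tag{5.6}$$

Finally, we claim that

$$\psi(u+b,s)\le\psi(u,s+\sqrt{2\pi}\,b)\qquad\text{for }u\le0\le b. \tag{5.7}$$

To see this, use $\psi(u,s)=\sup_y\{uP(\mathcal N>y)+s\varphi(y)\}$. For $y\ge0$, we have $bP(\mathcal N>y)\le\sqrt{2\pi}\,b\varphi(y)$. For $y<0$,

$$(u+b)P(\mathcal N>y)+s\varphi(y)\le u/2+(s+\sqrt{2\pi}\,b)\varphi(0).$$

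This proves (5.7). Since $\log(1+\mathcal C_t)\ge\log2$, the upper bound in (5.4) follows from (5.6) and (5.7). ■

For a GMSI input, $\operatorname{Cov}(X(s),X(t))$ is proportional to $s$ on $[0,t]$. Then $D_t=X(t)/t$, and the two bounds in (5.2) coincide. In general, when $v(t)>0$, let

$$\iota(t)\equiv1-\sigma_*^2(t)/\sigma^2(t)$$

denote the inefficiency of the sample mean.

*Corollary 4 (accuracy of the Kac–Spitzer formula): Suppose that $0<v(s)\le Kv(t)(s/t)^\alpha$ for $0<s\le t\le T$, where $K\ge1$ and $\alpha>0$. Then, for every $\rho$,*

$$\left|EQ(T)-\int_0^T\frac{EZ(t)^+}t\,dt\right|\le C'\int_0^T\sigma(t)\,\iota(t)\log\frac e{\iota(t)}\,dt, \tag{5.8}$$

*where $C'$ depends only on $K$ and $\alpha$.*

Proof of Corollary 4: The hypothesis gives $\mathcal C_t(\varepsilon)\le\lceil(Kv(t)/\varepsilon^2)^{1/\alpha}\rceil$. By (5.3) and the Cauchy–Schwarz inequality, $\eta^2\le C''\sigma^2\iota\log(e/\iota)$, with $C''$ depending only on $K$ and $\alpha$. Also,

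$$\sigma-\sigma_*\le\sigma\iota,\qquad\sqrt{\sigma_*^2+\eta^2}-\sigma\le\eta^2/(2\sigma).$$

Since $\psi$ is increasing and 1-Lipschitz in its second argument, (5.8) follows from (5.2). ■

To compare this with Corollary 1, suppose that (A) holds and that $X$ is a superposition with an independent Brownian component of variance $\theta t$, $\theta>0$. For a step function $f$ on $[0,t]$ with integral zero,

$$\operatorname{Cov}\Big(X(t),\int f\,dX\Big)=\int_0^tf(r)\Big(\kappa_t(r)-\frac{v(t)}t\Big)dr,\qquad\operatorname{Var}\int f\,dX\ge\theta\int f^2.$$

The variable $X(t)/t-D_t$ is an $L^2$ limit of such integrals. Its variance and its covariance with $X(t)/t$ both equal $\sigma_0^2(t)$. The Cauchy–Schwarz inequality therefore gives

$$\iota(t)\le\frac1{\theta v(t)}\int_0^t\Big(\kappa_t(r)-\frac{v(t)}t\Big)^2dr. \tag{5.9}$$

For these inputs, the error in (5.8) is thus of second order in the oscillation of $\kappa_t$, apart from the logarithm.

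We have not optimized $C$. We also do not know whether $\eta$ can be replaced by $\sigma_0$ for every input, which would make the Kac–Spitzer expression a universal upper bound.

# 6 Two Examples

In both examples $v'\ge0$. For $x\ge0$, the derivative of $E(Z(t)-x)^+$ in $t$ is $\rho P(Z(t)>x)+\frac12v'(t)p_t(x)$. Theorem 1 can therefore be written as

$$E(Q(T)-x)^+=E(Z(T)-x)^++\int_0^Tp_t(x)\big(k_t(x)-\tfrac12v'(t)\big)\,dt. \tag{6.1}$$

**Fractional Brownian motion.** Let $v(t)=t^{2H}$ with $0<H\le1$. Condition (A1) holds for $H\ge1/2$, and (A2) holds for $H\le1/2$. When $\rho=0$, Theorem 1, Corollary 3, and self-similarity give

$$EM(1)=\frac1{\sqrt{2\pi}}E\big[\tau_{1,0}^{2H-1}+(1-\tau_{1,0})^{2H-1}\big],\qquad EM(1)^2=E\tau_1^{2H-1}. \tag{6.2}$$

The function $v'$ is concave for $H\ge1/2$ and convex for $H\le1/2$. By (4.2) and (6.1), for $H\ge1/2$, every $\rho$, and every $x\ge0$,

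$$E(Q(T)-x)^+\le E(Z(T)-x)^++H(4^{1-H}-1)\int_0^Tt^{2H-1}p_t(x)\,dt. \tag{6.3}$$

The inequality is reversed for $H\le1/2$. Equality holds at $H=1/2$ and at $H=1$.

When $\rho=0$, the right side of (6.3) is $4^{1-H}E(Z(T)-x)^+$. Taking $x=0$ or integrating over $x$, we obtain for every $q\ge1$

$$EM(1)^q\le2^{1-2H}E|\mathcal N|^q\qquad(H\ge1/2),$$

with the reverse inequality for $H\le1/2$. The Brownian comparison in Lemma 2.1 of [13] gives these bounds with $1$ in place of $2^{1-2H}$.

When $\rho=-1$ and $1/2\le H<1$, taking $x=0$ and $T\to\infty$ in (6.3) gives

$$EM(\infty)\le\tfrac12(4^{1-H}-1)E|\mathcal N|^{1/(1-H)}.$$

This is within a factor $2e$ of the lower bound $\frac12(1-H)H^{H/(1-H)}E|\mathcal N|^{1/(1-H)}$ of [14]. The ratio of the two bounds in [14] diverges as $H\uparrow1$.

**Integrated Ornstein–Uhlenbeck input.** Let $X(t)=\int_0^t\xi(s)\,ds$, where $\xi$ is a zero-mean stationary Gaussian process with covariance $\frac12e^{-|s|}$. Then $v(t)=t-1+e^{-t}$, and (A1) holds. For $\rho<0$ and $x\ge0$, (6.1) gives the stationary distribution in the form

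$$E(M(\infty)-x)^+=\frac12\int_0^\infty p_t(x)\,E\big[(1-e^{-\tau_{t,x}})(1-e^{-(t-\tau_{t,x})})\big]\,dt. \tag{6.4}$$

The variable $(\xi(0)+\xi(t)+X(t))/(t+2)$ lies in $\mathcal U_t$ and has covariance $1/(t+2)$ with every $\xi(s)$, $0\le s\le t$. It is therefore $D_t$, and $\sigma_*^2(t)=1/(t+2)$. Theorem 2 gives

$$EQ(T)\ge\int_2^{T+2}\psi(\rho,s^{-1/2})\,ds.$$

The right side is the growth, between times $2$ and $T+2$, of the mean of a standard Brownian queue with drift $\rho$ that starts empty.

Since $v$ is convex, Corollary 4 applies with $K=\alpha=1$. Here $\sigma(t)\le t^{-1/2}$ and $\iota(t)\le\min(1,1/t)$, so the integral on the right of (5.8) converges on $(0,\infty)$. For this input, the Kac–Spitzer formula is therefore accurate to within one additive constant for all times and all drifts.
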